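\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[A fast solver for the hypergraph Laplacian]
{Approximately solving Laplacian equations on uniform hypergraphs in nearly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{35R02, 68W20, 90C25}
\keywords{Hypergraph Laplacian, semi-supervised learning, nearly linear time, preconditioning}

\begin{abstract}
The hypergraph $2$-Laplacian regularization penalizes the squared range of a function on every hyperedge.
We give a randomized algorithm that minimizes it, subject to given labels, up to a factor $1+\eps$.
On a connected weighted hypergraph with $m$ hyperedges of size at most $r$, the algorithm uses $O(mr\eps^{-2})$ arithmetic operations, up to powers of the logarithms of $m$, $r$, $1/\eps$, and the ratio of the weights.
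The same bound holds for Poisson and resolvent equations, and it involves no spectral gap.
For fixed $\eps$ and polynomially bounded weight ratios, it is nearly linear in the input size whenever the largest hyperedge size is comparable to the average size.
This includes all uniform hypergraphs, for which we thereby obtain the analogue of the Spielman--Teng solver asked for by Ameranis et al.
\end{abstract}

\maketitle

\section{Introduction}
Hypergraphs describe data in which a relation involves a group of objects.
A group may consist of the records that share a categorical feature, the papers of one author, or the nearest neighbors of a point.

Let $H=(V,E,W)$ be a hypergraph with $n$ vertices, $m$ hyperedges of size at most $r$, and positive weights $W=\{w_e\}$.
Its input size is $N=\sum_{e\in E}|e|$.
Given labels $y_x$ on a set $L\subset V$, semi-supervised learning asks for a function $u:V\to\R$ that takes these values and varies little within each hyperedge.
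Early methods amount to replacing every hyperedge by a clique or a star \cite{zhou,agarwal}.
Hein et al.\ \cite{hein} introduced a regularization that keeps the hyperedges intact. For the exponent $p=2$, which is the case considered here, it reads
\begin{equation*}
  F_H(u)=\sum_{e\in E}w_eR_e(u)^2,\qquad R_e(u)=\max_{x\in e}u(x)-\min_{x\in e}u(x).
\end{equation*}
Its subdifferential is the nonlinear hypergraph Laplacian \cite{chan}.
For $\kappa_x\geq0$ and a source $s\in\R^V$, we study the problem
\begin{equation}\label{P}
\begin{gathered}
  \text{minimize}\quad \cE(u)=G(u)-2\langle s,u\rangle\quad\text{subject to } u(x)=y_x,\ x\in L,\\
  G(u)=F_H(u)+\sum_{x\in V}\kappa_x(u(x)-y_x)^2.
\end{gathered}
\end{equation}
The case $s=0$ is semi-supervised learning with hard or soft labels.
The case $y=0$ contains the Poisson equation and the resolvent equation, the latter of which defines hypergraph PageRank \cite{takai}.

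On a graph, \eqref{P} is a linear system, and Spielman and Teng \cite{st} solved it in nearly linear time, that is, in linear time up to powers of a logarithm.
On a hypergraph, $F_H$ is not differentiable and may have many minimizers.
Primal-dual, subgradient, coordinate descent, and splitting methods have been developed for it \cite{hein,sb-cloud,zhang,li,slb}, without a nearly linear bound on their cost.
The cost of the earlier of these methods led Shi and Burger \cite{sb} to change the problem.
They wrote the optimality condition in terms of the maximum and the minimum on each hyperedge, with coefficients that depend on the unknown minimizer, and then set the coefficients to one. For $p=2$ the result is
\begin{equation}\label{AE}
  \sum_{e\ni x}w_e\Big(\max_{e}u+\min_{e}u-2u(x)\Big)=0,\qquad x\in V\setminus L.
\end{equation}
A sweep of their fixed-point iteration costs $O(N)$, and the method performs well in experiments.
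However, the solution of \eqref{AE} can be far from minimizing $F_H$.
On suitable point clouds in $\R^d$ it converges to the solution of a weighted $(d+4)$-Laplacian equation \cite{shi}, and we show in section 3 that its energy can exceed the minimum by a factor of order $r$.
It is natural to ask whether the original problem can be solved for the price of a few such sweeps.

Polynomial time algorithms were given in \cite{fujii}.
Ameranis et al.\ \cite{ameranis} reached relative error $\eps$ for the Poisson equation in $O(\lambda^{-1}\eps^{-2})$ passes over the hypergraph, where $\lambda$ is the spectral gap.
With the star expansion as a preconditioner, their Theorem 7.2 gives $O(r\eps^{-2})$ passes instead.
They asked for a hypergraph analogue of the Spielman--Teng solver, with a nearly linear running time that depends neither on $\lambda$ nor on other parameters of the hypergraph \cite[Section 6]{ameranis}.
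The closest result is due to Yoshida \cite{yoshida}, who solved Poisson and resolvent equations to high accuracy in time $N^{1+o(1)}$.
The factor $N^{o(1)}$ comes from the flow algorithm of \cite{chen} and grows faster than every power of $\log N$.

The purpose of this paper is to solve \eqref{P} to relative error $\eps$ with
\begin{equation*}
  mr\,\eps^{-2}\log^{O(1)}(mr\Lambda/\eps)
\end{equation*}
arithmetic operations, where $\Lambda$ is the ratio of the largest to the smallest weight.
The algorithm is randomized, and $H$ is only assumed to be connected.
For uniform hypergraphs $mr=N$, so for fixed $\eps$ and polynomially bounded $\Lambda$ the whole minimization costs as much as polylogarithmically many sweeps for \eqref{AE}.
This answers the question of \cite{ameranis} for hypergraphs whose largest and average hyperedge sizes are comparable, with their notion of error and their power of $\eps$.
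The bound of \cite{yoshida} remains better for very small $\eps$ or very unequal hyperedge sizes.

We start from the observation of \cite{sb} that $F_H$ sees only one interval per hyperedge.
We eliminate the vertices and keep about $m$ unknowns.
We can then afford about $r$ iterations, each with a graph Laplacian solve, provided that an iteration reads only about $m$ vertex--hyperedge incidences.
The main difficulty is a vertex that lies in many hyperedges, since it may be both expensive to read and important in every iteration.
We overcome it by splitting the constraint at such a vertex into small blocks and building a preconditioner adapted to the splitting. The resulting estimate, Proposition \ref{pr:key}, is the core of the proof.

The other tools are known.
They are expander decomposition \cite{sw}, approximate Gaussian elimination \cite{ks}, steepest descent with an approximate oracle as in \cite{sherman,klos}, greedy load balancing \cite{awerbuch}, and accelerated variance reduction \cite{katyusha,loopless,qian}.
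Sampling according to leverage in an accelerated method was used for regression in \cite{leverage}.

This paper is organized as follows.
In section 2, we construct the solver and prove the bound.
In section 3, we apply it to the hypergraphs used in \cite{sb}, compare it with equation \eqref{AE}, and discuss the dependence on $\eps$.
Section 4 concludes the paper.

\section{A solver for hypergraph Laplacian equations}
Throughout, $H$ is connected and $2\leq|e|\leq r$ for all $e\in E$, so that $n\leq N\leq mr$.
After rounding up, $r$ is a power of two.
We take $\kappa_x=0$ on $L$ and assume that
\begin{equation*}
  V_0=L\cup\{x:\kappa_x>0\}\neq\emptyset.
\end{equation*}
The Poisson equation with $\sum_xs_x=0$ and no labels is covered by giving one vertex the label $0$.
Let $w_{\max}$ and $w_{\min}$ be the largest and the smallest of the numbers $w_e$ and the positive $\kappa_x$, and let $\Lambda=w_{\max}/w_{\min}$.
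The notation $\tO$ hides a fixed power of $\log(mr\Lambda/\eps)$.
We count operations on real numbers, including comparisons, square roots, and random draws, and we do not study bit complexity.

A function is \emph{admissible} if it equals $y$ on $L$.
By connectivity, $\cE$ is coercive on the admissible functions and has a minimizer $u^*$.
We write $\cE^*=\cE(u^*)$ and $G^*=G(u^*)$.

\begin{theorem}\label{th:main}
  Let $\eps\in(0,1)$ and $\delta\in(0,\frac12]$. Under the above assumptions, a randomized algorithm uses
  $\tO(mr\eps^{-2}\log(1/\delta))$ operations and returns, with probability at least $1-\delta$, an admissible $u$ such that
  \begin{equation}\label{eq:main}
    \cE(u)\leq\cE^*+\eps G^*.
  \end{equation}
  If $s=0$ or $y=0$, then $G^*=|\cE^*|$.
\end{theorem}

The proof occupies the rest of this section.

\subsection{Properties of minimizers and a descent scheme}
We first record what the energy error controls.

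\begin{lemma}\label{le:min}
  Every admissible $u$ satisfies
  \begin{gather}
    \sum_ew_e(R_e(u)-R_e(u^*))^2+\sum_x\kappa_x(u(x)-u^*(x))^2\leq\cE(u)-\cE^*,\label{eq:range}\\
    |\langle s,u-u^*\rangle+G^*|\leq\sqrt{G^*G(u)}.\label{eq:source}
  \end{gather}
\end{lemma}

\begin{proof}
  Let $u_t=(1-t)u^*+tu$ and let $X$ be the left-hand side of \eqref{eq:range}.
  Since $R_e$ is a seminorm, for $0<t<1$ we have
  $\cE^*\leq\cE(u_t)\leq(1-t)\cE^*+t\cE(u)-t(1-t)X$.
  Subtracting $\cE^*$, dividing by $t$, and letting $t\to0$ gives \eqref{eq:range}.
  For every $t<1$, the triangle inequality gives $\sqrt{G(u_t)}\leq(1-t)\sqrt{G^*}+|t|\sqrt{G(u)}$. Hence
  \begin{equation*}
    0\leq\cE(u_t)-\cE^*\leq2|t|\sqrt{G^*G(u)}-2t\big(G^*+\langle s,u-u^*\rangle\big)+O(t^2).
  \end{equation*}
  Letting $t\to0$ from both sides proves \eqref{eq:source}.
\end{proof}

All minimizers therefore have the same ranges $R_e$ and the same value $G^*$, and the output of Theorem \ref{th:main} approximates these ranges.
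If $y=0$, then \eqref{eq:source} with $u=0$ gives $\cE^*=-G^*$. If $s=0$, then $\cE^*=G^*$.

We now attach a center $c_e$ to every hyperedge. Notice that
$R_e(u)=2\min_{c_e}\max_{x\in e}|u(x)-c_e|$, with the minimum attained at the midrange $\frac12(\max_eu+\min_eu)$.
On the space $Z$ of pairs $z=(u,c)\in\R^V\times\R^E$ with $u=0$ on $L$, define
\begin{equation*}
  \|z\|^2=\sum_ew_e\max_{x\in e}|u(x)-c_e|^2+\sum_x\kappa_xu(x)^2.
\end{equation*}
This is a norm, because $H$ is connected and $V_0\neq\emptyset$. Let $\|\cdot\|_*$ be the dual norm.
For $\alpha\geq1$ and a linear functional $g$ on $Z$, we call $h\in Z$ an \emph{$\alpha$-direction} for $g$ if
\begin{equation*}
  \|h\|\leq1\quad\text{and}\quad\langle g,h\rangle\geq\|g\|_*/\alpha.
\end{equation*}

\begin{lemma}\label{le:descent}
  An admissible $u$ satisfying \eqref{eq:main} can be found in $\tO(\alpha^2\eps^{-2})$ steps. Each step requires one $\alpha$-direction and $\tO(N)$ further operations.
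\end{lemma}

\begin{proof}
  Choose a power of two $q=O(\eps^{-1}\log r)$ with $r^{2/q}\leq1+\eps/4$. For admissible $u$ and $z=(u,c)$, set
  \begin{equation*}
    G_q(z)=4\sum_ew_e\Big(\sum_{x\in e}|u(x)-c_e|^q\Big)^{2/q}+\sum_x\kappa_x(u(x)-y_x)^2
  \end{equation*}
  and $\cE_q(z)=G_q(z)-2\langle s,u\rangle$. Then $G(u)\leq G_q(z)$.
  The pair $z^*$ formed by $u^*$ and its midranges satisfies $G^*\leq G_q(z^*)\leq(1+\eps/4)G^*$. By \eqref{eq:source},
  \begin{equation}\label{eq:two}
    \Big(\sqrt{G_q(z)}-\sqrt{G^*}\Big)^2\leq\cE_q(z)-\cE^*\leq\Big(\sqrt{G_q(z)}+\sqrt{G^*}\Big)^2.
  \end{equation}
  The squared $\ell^q$ norm is continuously differentiable. By H\"older's inequality, its second derivative in a direction $b$ is at most $2(q-1)\|b\|_q^2$ away from the origin. With $g=-\nabla\cE_q(z)$, it follows that
  \begin{equation*}
    \cE_q(z+h)\leq\cE_q(z)-\langle g,h\rangle+5q\|h\|^2,\qquad h\in Z.
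  \end{equation*}
  In each step we take an $\alpha$-direction $h$ for $g$ and replace $z$ by $z+\langle g,h\rangle h/(10q)$.
  This lowers $\cE_q$ by at least $\|g\|_*^2/(20q\alpha^2)$.

  Let $\Delta=\cE_q(z)-\cE_q(z^*)$ and suppose that $\Delta>\eps G^*/2$. By \eqref{eq:two},
  \begin{equation*}
    \|z-z^*\|\leq\sqrt{G_q(z)}+\sqrt{G_q(z^*)}\leq4\sqrt{G^*+\Delta},
  \end{equation*}
  and convexity gives $\Delta\leq\|g\|_*\|z-z^*\|$. The step therefore lowers $\Delta$ by at least
  \begin{equation*}
    \frac{\Delta^2}{320q\alpha^2(G^*+\Delta)}\geq\frac{\eps\Delta}{960q\alpha^2}.
  \end{equation*}

  We start with all centers and all unlabeled values equal to $\min_{V_0}y$.
  If $D=\max_{V_0}y-\min_{V_0}y$, the initial value of $G_q$ is at most $(5m+n)w_{\max}D^2$.
  A chain of distinct hyperedges joins two vertices that realize $D$, so the Cauchy--Schwarz inequality gives $w_{\min}D^2\leq(m+2)G^*$.
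  By \eqref{eq:two}, the initial $\Delta$ is at most $O(m(m+n)\Lambda G^*)$.
  Hence $\Delta\leq\eps G^*/2$ after $\tO(\alpha^2\eps^{-2})$ steps, and then $\cE(u)\leq\cE_q(z)\leq\cE^*+\eps G^*$.
\end{proof}

It remains to compute $\tO(1)$-directions with $\tO(mr)$ operations.

\subsection{Moving the source to the hyperedges}
Write $\langle g,z\rangle=\sum_{x\notin L}g_xu(x)+\sum_eg_ec_e$.
The next lemma removes the first sum. Its proof is a fractional version of the greedy rule of \cite{awerbuch}.

\begin{lemma}\label{le:water}
  Given $g$, one can compute $\hat g\in\R^E$ and $h^0\in Z$ in $\tO(N)$ operations with the following property.
  If $h^1$ is an $\alpha$-direction for $z\mapsto\langle\hat g,c\rangle$, then the one of $h^0,h^1$ on which $g$ is larger is a $5\alpha$-direction for $g$.
\end{lemma}

\begin{proof}
  Regard every hyperedge $e$ as an empty vessel with base area $w_e$, available to its vertices.
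  Give every $x$ with $\kappa_x>0$ a private vessel with area $\kappa_x$.
  Process the vertices $x\notin L$ in turn.
  Pour the amount $|g_x|$ into the vessels available to $x$, by raising all of their levels that lie below some number $\lambda_x$ to $\lambda_x$.
  The number $\lambda_x$ is found by sorting, and we take $\lambda_x=0$ if $g_x=0$.

  Let $\mu\geq0$ be such that $\mu^2$ is the final sum of area times squared level over all vessels.
  Vertex $x$ increases this sum by at most $2|g_x|\lambda_x$, and every vessel available to $x$ ends at a level of at least $\lambda_x$.
  Thus the function $v(x)=\operatorname{sign}(g_x)\lambda_x$, extended by zero to $L$, satisfies $\|(v,0)\|\leq\mu$ and $\langle g,(v,0)\rangle\geq\mu^2/2$.
  Put $h^0=(v,0)/\mu$, or $h^0=0$ if $\mu=0$. Then $\langle g,h^0\rangle\geq\mu/2$.

  Let $f_{e,x}$ and $f_x$ be the amounts poured by $x$ into $e$ and into its private vessel, multiplied by $\operatorname{sign}(g_x)$.
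  Set $\hat g_e=g_e+\sum_xf_{e,x}$. By the Cauchy--Schwarz inequality,
  \begin{equation*}
    |\langle g,z\rangle-\langle\hat g,c\rangle|=\Big|\sum_{e,x}f_{e,x}(u(x)-c_e)+\sum_xf_xu(x)\Big|\leq\mu\|z\|.
  \end{equation*}
  Consequently $\langle g,h^1\rangle\geq\|g\|_*/\alpha-2\mu$, and $\langle g,h^1\rangle+4\langle g,h^0\rangle\geq\|g\|_*/\alpha$.
\end{proof}

\subsection{A decomposition of the hypergraph}
We use the following result \cite[Theorem 1.2]{sw}.
Given an unweighted graph with $\nu$ edges and $\phi\in(0,1)$, one can partition its nodes, with high probability and in time $O(\phi^{-1}\nu\log^4\nu)$, so that each part induces a subgraph of conductance at least $\phi$ and $O(\phi\nu\log^3\nu)$ edges join different parts.
The next lemma is a standard consequence.

\begin{lemma}\label{le:cluster}
  There is a number $K=\tO(1)$, with $K\geq(1+\log_2m)^2$, for which the following holds.
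  Consider a loopless multigraph with $\nu\leq(mr)^2$ edges and positive edge weights $\gamma$ of ratio at most $mr\Lambda$.
  With high probability in $mr$, and in $\tO(\nu+mr)$ operations, its edges can be partitioned into \emph{clusters} such that every node meets at most $K$ clusters, and
  \begin{equation}\label{eq:poincare}
    \min_{\sigma\in\R}\sum_i\gamma_C(i)(h_i-\sigma)^2\leq K\sum_{ij\in C}\gamma_{ij}(h_i-h_j)^2
  \end{equation}
  for every cluster $C$ and every vector $h$. Here $\gamma_C(i)$ is the total weight of the edges of $C$ at node $i$.
\end{lemma}

\begin{proof}
  Merge parallel edges and divide the result into $O(\log(mr\Lambda))$ classes, in each of which the weights agree up to a factor of two.
  Apply the cited theorem to a class, with $\phi$ a small multiple of $\log^{-3}(mr)$, so that at most half of the edges join different parts.
  If the class has fewer than $mr$ edges, apply it to enough disjoint copies to reach $mr$ edges and keep the best copy. This makes the failure probability polynomially small in $mr$.
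  The edges inside a part form a cluster, and we repeat with the remaining edges.
  There are $O(\log(mr))$ rounds per class, and a node meets at most one cluster per round.
  Cheeger's inequality gives \eqref{eq:poincare} with the constant $4/\phi^2$.
\end{proof}

Set $J=K\log_2r$. We first group the hyperedges so that the centers in one group stay close to a common value.

\begin{lemma}\label{le:frame}
  With high probability and in $\tO(mr)$ operations, one can find a family of indices $P$, called \emph{frames}, nonempty sets $E_P\subset E$, and sets $S(x,P)\subset E_P$ with the following properties.
  \begin{enumerate}
    \item[(i)] For every $x$, the nonempty sets $S(x,P)$ partition $\{e:e\ni x\}$, and there are at most $J$ of them.
    \item[(ii)] Every hyperedge belongs to at most $J$ of the sets $E_P$.
    \item[(iii)] For every $z=(u,c)\in Z$ there are numbers $\rho_P$ such that
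    \begin{equation*}
      \sum_P\sum_{e\in E_P}w_e(c_e-\rho_P)^2\leq2J^2\|z\|^2.
    \end{equation*}
  \end{enumerate}
\end{lemma}

\begin{proof}
  We assign the incidences $(e,x)$, $x\in e$, in rounds.
  Suppose that $n_e$ incidences of $e$ are unassigned at the start of a round.
  Give each of them the weight $w_e/n_e$, and apply Lemma \ref{le:cluster} to the resulting bipartite graph on $E\cup V$.
  An incidence $(e,x)$ in a cluster $P$ is assigned to $P$ if $\gamma_P(e)\geq w_e/(2K)$.
  The incidences of $e$ that are not assigned have total weight less than $w_e/2$, so there are fewer than $n_e/2$ of them.
  Hence $\log_2r$ rounds suffice.

  The frames are the clusters, from all rounds, that receive an incidence.
  Let $S(x,P)$ be the set of $e$ for which $(e,x)$ is assigned to $P$, and let $E_P=\bigcup_xS(x,P)$.
  A node meets at most $K$ clusters per round, which gives (i) and (ii).
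  For (iii), apply \eqref{eq:poincare} to $h=(u,c)$, and let $\rho_P$ be the minimizing $\sigma$.
  In one round the right-hand sides add up to at most $K\|z\|^2$, since the weights at $e$ add up to at most $w_e$.
  As $w_e\leq2K\gamma_P(e)$ for $e\in E_P$, the sum in (iii) is at most $2K^2(\log_2r)\|z\|^2$.
\end{proof}

By (ii), at most $Jm/t$ frames satisfy $|E_P|\geq t$. We shall use this repeatedly.

Next we define the \emph{blocks}. Write $w(S)=\sum_{e\in S}w_e$.
Take a vertex $x$ and an unordered pair of distinct frames with nonempty sets at $x$. Name them $P,P'$ so that $|S(x,P)|\leq|S(x,P')|$.
Let $t\leq d$ be the powers of two with
\begin{equation*}
  t\leq|S(x,P)|<2t,\qquad d\leq|S(x,P')|<2d,
\end{equation*}
and put $k=\min\{d/t,r\}$.
Divide $S(x,P')$ into $k$ nonempty sets of size at most $2d/k$.
Each of these sets $T$, together with $S=S(x,P)$, forms a \emph{pair block} $B$ at $x$.
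It has \emph{type} $(t,d)$, first frame $P$, and second frame $P'$.
There are at most $K$ types.
Let $n_P$ be the number of blocks of the same type as $B$ whose first frame is $P$, and define
\begin{equation}\label{eq:theta}
  \omega_B=\min\{w(S),w(T)\},\qquad\theta_B=\max\big\{r,\min\{rk,n_P\}\big\}.
\end{equation}
For every $x\in V_0$ and every nonempty $S=S(x,P)$, we also form a \emph{ground block} $B$ at $x$ with frame $P$ and $T=\emptyset$.
For it we set $\theta_B=r$, with $\omega_B=w(S)$ if $x\in L$ and $\omega_B=\min\{w(S),\kappa_x\}$ otherwise.

In both cases we write $e\in B$ for $e\in S\cup T$, and we put $|B|=|S|+|T|$ and $\gamma_B=\omega_B/\theta_B$.
The sets $S$ and $T$ are disjoint, and $r\leq\theta_B\leq r^2$.
A pair block has $|B|\leq4d/k$.
The numbers $d/k$ of the $k$ blocks made from $(x,P,P')$ add up to $d\leq|S(x,P')|$. By Lemma \ref{le:frame}(i),
\begin{equation}\label{eq:size}
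  \sum_{B\text{ pair}}\frac dk\leq JN,\qquad\sum_B|B|\leq5JN.
\end{equation}
Since a vertex lies in at most $m$ hyperedges, there are also at most $mN$ pair blocks.

\begin{lemma}\label{le:budget}
  Every hyperedge $e$ satisfies $\sum_{B\ni e}\theta_B^{-1}\leq2J^3$.
\end{lemma}

\begin{proof}
  At each of the at most $r$ vertices of $e$, at most $J$ blocks contain $e$ in $T$ or are ground blocks containing $e$.
  As $\theta_B\geq r$, these contribute at most $J$.
  Now fix a type and a first frame $P$ with $e\in E_P$, for which there are at most $KJ$ choices. This fixes $\theta_B$.
  The number of such blocks with $e\in S$ is at most $\min\{rJk,n_P\}\leq J\theta_B$.
  The whole sum is therefore at most $J+KJ^2$.
\end{proof}

Finally, for every type, form the multigraph whose nodes are the frames and in which each pair block $B$ of this type is an edge $PP'$ of weight $\gamma_B$.
Apply Lemma \ref{le:cluster} to it, and let $C(B)$ be the cluster containing $B$.
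From now on, the letter $C$ ranges over these clusters, for all types.
Let $\gamma_0(P)$ be the sum of $\gamma_B$ over the ground blocks with frame $P$.
By \eqref{eq:size}, the entire construction takes $\tO(mr)$ operations.

\subsection{A functional without vertex unknowns}
The new unknown is $\zeta=(c,\ell,\rho,\sigma)$.
It consists of a center $c_e$ and a radius $\ell_e\in\R$ for every hyperedge, a value $\rho_P$ for every frame, and a value $\sigma_C$ for every cluster.
Define the quadratic form
\begin{align*}
  A(\zeta)={}&\sum_ew_e\ell_e^2+\sum_P\sum_{e\in E_P}w_e(c_e-\rho_P)^2\\
  &+\sum_P\gamma_0(P)\rho_P^2+\sum_C\sum_P\gamma_C(P)(\rho_P-\sigma_C)^2.
\end{align*}
There are at most $Jm$ frames, and each meets at most $K^2$ clusters.
Hence $A$ has only $\tO(m)$ variables and nonzero terms, however large $n$ is.

Let $\varphi(a,b)=(a-b)_+^2+(-a-b)_+^2$. It vanishes exactly when $|a|\leq b$.
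For a pair block and a ground block, respectively, set
\begin{align*}
  \psi_B(\zeta)&=\min_{\tau\in\R}\Big\{\sum_{e\in S}w_e\varphi(\tau-\rho_P,\ell_e)+\sum_{e\in T}w_e\varphi(\tau-\rho_{P'},\ell_e)\Big\},&\xi_B&=\rho_P-\rho_{P'},\\
  \psi_B(\zeta)&=\min_{\tau\in\R}\Big\{\sum_{e\in S}w_e\varphi(\tau-\rho_P,\ell_e)+\kappa_x\tau^2\Big\},&\xi_B&=\rho_P.
\end{align*}
In a ground block at $x\in L$ we impose $\tau=0$. Let $\Psi=\sum_B\psi_B$.
Each $\psi_B$ is convex and nonnegative, and $\psi_B(0)=0$.
The expression in braces is piecewise quadratic in $\tau$, so a minimizer $\tau_B$ is found by sorting in $\tO(|B|)$ operations.

The functional $A+\Psi$ represents the norm of $Z$ up to logarithmic factors.

\begin{lemma}\label{le:equiv}
  \textup{(i)} For every $z=(u,c)\in Z$ there is a $\zeta$ with the same $c$ and
  $A(\zeta)+\Psi(\zeta)\leq35J^6\|z\|^2$.

  \textup{(ii)} From every $\zeta$ one can compute, in $\tO(N)$ operations, a $z\in Z$ with the same $c$ and
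  $\|z\|^2\leq4(A(\zeta)+\Psi(\zeta))$.
\end{lemma}

\begin{proof}
  (i) Take $\rho$ from Lemma \ref{le:frame}(iii) and set
  \begin{equation*}
    \ell_e=\max_{x\in e}|u(x)-c_e|+\max_{P:\,e\in E_P}|c_e-\rho_P|.
  \end{equation*}
  Then $\sum_ew_e\ell_e^2\leq6J^2\|z\|^2$, and $|u(x)-\rho_P|\leq\ell_e$ whenever $e\in S(x,P)$.
  Choosing $\tau=u(x)$ in every block at $x$ gives $\Psi(\zeta)\leq J\|z\|^2$.
  Inserting $u(x)$ in $\xi_B$ and using the definition of $\omega_B$, we obtain
  \begin{equation*}
    \omega_B\xi_B^2\leq2\sum_{e\in B}w_e\ell_e^2
  \end{equation*}
  for a pair block. For a ground block the same holds with the additional term $2\kappa_xu(x)^2$.
  By Lemma \ref{le:budget},
  \begin{equation*}
    \sum_B\gamma_B\xi_B^2\leq4J^3\sum_ew_e\ell_e^2+2J\|z\|^2\leq26J^5\|z\|^2.
  \end{equation*}
  Let $\sigma_C$ attain the minimum in \eqref{eq:poincare} for $h=\rho$.
  The last two sums in $A$ are then at most $K\sum_B\gamma_B\xi_B^2$ together. Adding the estimates proves (i).

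  (ii) Let $\hat\ell_e$ be the largest of $|\ell_e|$, the numbers $|\tau_B-\rho_P|$ over the blocks with $e\in S$, and the numbers $|\tau_B-\rho_{P'}|$ over the blocks with $e\in T$.
  For $x\in V_0$, let $\hat\ell_x$ be the largest $|\tau_B|$ over the ground blocks at $x$. It is zero for $x\in L$.
  Since $|a|\leq|b|+\sqrt{\varphi(a,b)}$,
  \begin{equation}\label{eq:hat}
    \sum_ew_e\hat\ell_e^{\,2}+\sum_{x\in V_0}\kappa_x\hat\ell_x^{\,2}\leq2\sum_ew_e\ell_e^2+2\Psi(\zeta).
  \end{equation}
  Fix $x$ and consider the intervals $[\rho_P-\hat\ell_e,\rho_P+\hat\ell_e]$ for all $P$ and $e\in S(x,P)$, together with $[-\hat\ell_x,\hat\ell_x]$ if $x\in V_0$.
  Two intervals with the same frame both contain $\rho_P$.
  Any other two both contain $\tau_B$ for some block $B$ at $x$.
  Hence the largest left endpoint does not exceed the smallest right endpoint.
  As in the extension formula of \cite[Section 2.2]{sb}, let $u(x)$ be the average of these two numbers.
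  Then $|u(x)|\leq\hat\ell_x$ on $V_0$, so $u=0$ on $L$. Moreover, $|u(x)-c_e|\leq\hat\ell_e+|c_e-\rho_P|$ for $e\in S(x,P)$.
  Together with \eqref{eq:hat}, this proves (ii).
\end{proof}

The form $A$ is positive definite.
Indeed, if $A(\zeta)=0$, then $\ell=0$ and all $\xi_B$ vanish, so $\Psi(\zeta)=0$.
Part (ii) gives $c=0$, and then $\rho=0$ and $\sigma=0$.

We now compare the blocks with $A$. For a pair block and a ground block, respectively, let
\begin{equation*}
  \lambda_B=1+\frac{\omega_B}{\gamma_{C(B)}(P)}+\frac{\omega_B}{\gamma_{C(B)}(P')},\qquad
  \lambda_B=1+\frac{\omega_B}{\gamma_0(P)}.
\end{equation*}
The algorithm will read block $B$ about $\lambda_B$ times.
Estimate \eqref{eq:cost} below says that the total cost of this is about $mr$.

\begin{proposition}\label{pr:key}
  Every $\psi_B$ is differentiable, and its gradient can be computed in $\tO(|B|)$ operations.
  The remainders $D_B(\zeta',\zeta)=\psi_B(\zeta')-\psi_B(\zeta)-\langle\nabla\psi_B(\zeta),\zeta'-\zeta\rangle$ satisfy
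  \begin{equation}\label{eq:smooth}
    D_B(\zeta',\zeta)\leq2\lambda_BA(\zeta'-\zeta),\qquad
    \sum_BD_B(\zeta',\zeta)\leq4J^3r^2A(\zeta'-\zeta).
  \end{equation}
  Moreover,
  \begin{equation}\label{eq:cost}
    \sum_B|B|\lambda_B\leq18J^3mr.
  \end{equation}
\end{proposition}

\begin{proof}
  Define $U_B(\zeta)=\sum_{e\in B}w_e\ell_e^2+\omega_B\xi_B^2$.
  Under an increment $(a',b')$, the function $\varphi$ exceeds its linearization by at most $2a'^2+2b'^2$.
  To bound $\psi_B(\zeta')$ from above, we start from the minimizer $\tau_B$ at $\zeta$.
  In a pair block, we shift it by the increment of $\rho_{P'}$ if $w(S)\leq w(T)$, and by that of $\rho_P$ otherwise.
  In a ground block, we keep it if $\omega_B=w(S)$, and shift it by the increment of $\rho_P$ otherwise.
  A shift produces no linear term, since the derivative in $\tau$ vanishes at $\tau_B$ whenever $\tau$ is free. Thus
  \begin{equation*}
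    \psi_B(\zeta')\leq\psi_B(\zeta)+\langle f,\zeta'-\zeta\rangle+2U_B(\zeta'-\zeta),
  \end{equation*}
  where $f$ is the gradient in $\zeta$ of the expression in braces at $\tau=\tau_B$.
  A convex function with such an upper bound is differentiable at $\zeta$, with gradient $f$.

  The Cauchy--Schwarz inequality gives $U_B\leq\lambda_BA$.
  By Lemma \ref{le:budget} and $\theta_B\leq r^2$, a hyperedge lies in at most $2J^3r^2$ blocks.
  Also $\sum_B\omega_B\xi_B^2\leq r^2\sum_B\gamma_B\xi_B^2$, and $\sum_B\gamma_B\xi_B^2$ is at most twice the last two sums in $A$.
  Hence $\sum_BU_B\leq2J^3r^2A$, which proves \eqref{eq:smooth}.

  For \eqref{eq:cost}, fix a type $(t,d)$. This also fixes $k$.
  A frame $P$ meets at most $K$ clusters of this type, so
  \begin{equation}\label{eq:share}
    \sum_{B\text{ incident to }P}\frac{\gamma_B}{\gamma_{C(B)}(P)}\leq K.
  \end{equation}
  Here and in the next two displays, only blocks of the fixed type are summed.
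  Recall that $|B|\leq4d/k$ and $\omega_B=\theta_B\gamma_B$.
  At most $Jm/d$ frames occur as second frames, and $\theta_B\leq rk$ by \eqref{eq:theta}. Therefore
  \begin{equation*}
    \sum_B\frac{|B|\omega_B}{\gamma_{C(B)}(P')}\leq\frac{4d}{k}\cdot rk\cdot K\cdot\frac{Jm}{d}=4KJmr.
  \end{equation*}
  For the first frames we use \eqref{eq:share} with the other bound $\theta_B\leq r+n_P$, and obtain
  \begin{equation*}
    \sum_B\frac{|B|\omega_B}{\gamma_{C(B)}(P)}\leq4K\,\frac dk\sum_{P:\,n_P>0}(r+n_P)\leq8KJmr.
  \end{equation*}
  To see the last inequality, notice that $\frac dk\sum_Pn_P\leq JN$ by \eqref{eq:size}.
  If $k=r$, then $n_P>0$ implies $n_P\geq r$, so the terms $r$ obey the same bound.
  If $k=d/t$, then $d/k=t$, and at most $Jm/t$ frames have $n_P>0$. In this case the terms $r$ contribute at most $Jmr$.

  The ground blocks satisfy
  \begin{equation*}
    \sum_{B\text{ ground}}\frac{|B|\omega_B}{\gamma_0(P)}\leq r\sum_P|E_P|\leq Jmr.
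  \end{equation*}
  Summing over the at most $K$ types and adding \eqref{eq:size}, we get the bound $(12K^2J+6J)mr$.
\end{proof}

\subsection{The stochastic iteration}
The form $A$ is the Laplacian form of a connected graph with $\tO(m)$ edges, in which one extra node is held at zero.
Kyng and Sachdeva \cite{ks} proved the following.
For the Laplacian $\mathcal L$ of a connected weighted graph with $\nu$ edges, one can compute in expected time $\nu\log^{O(1)}\nu$ a sparse triangular factorization of a matrix $\mathcal L'$ that satisfies $\frac12\mathcal L\preceq\mathcal L'\preceq\frac32\mathcal L$, except with an arbitrarily small fixed probability.
Deleting the row and the column of the extra node from $2\mathcal L'$, we obtain a matrix $M$ with
\begin{equation*}
  A(\zeta)\leq|\zeta|^2:=\zeta^TM\zeta\leq3A(\zeta).
\end{equation*}
The kernel of $\mathcal L'$ consists of the constants, so one solve with $\mathcal L'$ and a shift apply $M^{-1}$ in $\tO(m)$ operations.

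Given $\hat g\in\R^E$, define
\begin{equation*}
  \Phi=\Psi+\Omega,\qquad\Omega(\zeta)=|\zeta|^2-2\langle\hat g,c\rangle.
\end{equation*}
Let $\zeta^*$ be the unique minimizer and $\Phi^*\leq\Phi(0)=0$ the minimum.
We use the loopless Katyusha method with independent sampling \cite{katyusha,loopless,qian}, and include its short analysis for our parameters.

\begin{lemma}\label{le:iteration}
  Let $\delta'\in(0,\frac12]$. In an expected number of $\tO(mr\log(1/\delta'))$ operations, one can find a $\zeta$ such that $\Phi(\zeta)\leq\Phi^*/2$ with probability at least $1-\delta'$.
\end{lemma}

\begin{proof}
  In this proof, gradients and the inner product $(\cdot,\cdot)$ refer to the norm $|\cdot|$. Put
  \begin{equation*}
    \eta=\frac1{3J^2r},\qquad p_B=\min\{1,4\eta\lambda_B\}.
  \end{equation*}
  We keep three vectors $a,b,v$, all initially zero.
  In one step we select each block $B$ independently with probability $p_B$ and compute
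  \begin{align*}
    \bar a&=\eta b+\eta v+(1-2\eta)a,\\
    f&=\nabla\Psi(v)+\sum_{B\text{ selected}}p_B^{-1}\big(\nabla\psi_B(\bar a)-\nabla\psi_B(v)\big),\\
    b^+&=\operatorname*{arg\,min}_\zeta\big\{\eta(f,\zeta)+\eta\Omega(\zeta)+|\zeta-b|^2\big\},\\
    a^+&=\bar a+\eta(b^+-b).
  \end{align*}
  With probability $\eta$ we set $v^+=a$ and compute $\nabla\Psi(v^+)$. Otherwise $v^+=v$.

  Let $\mathbb E$ denote expectation given $a,b,v$, and let $\Psi_0$ be the linearization of $\Psi$ at $\bar a$. Then $\mathbb Ef=\nabla\Psi(\bar a)$.
  By \eqref{eq:smooth} and the co-coercivity inequality for smooth convex functions,
  $|\nabla\psi_B(\bar a)-\nabla\psi_B(v)|^2\leq8\lambda_BD_B(v,\bar a)$.
  Blocks with $p_B=1$ contribute no variance, so
  \begin{equation}\label{eq:var}
    \mathbb E|f-\nabla\Psi(\bar a)|^2\leq\frac2\eta\big(\Psi(v)-\Psi_0(v)\big).
  \end{equation}
  Since $4J^3r^2\eta^2\leq\frac12$, estimate \eqref{eq:smooth} and Young's inequality give
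  \begin{equation*}
    \Psi(a^+)\leq\Psi(\bar a)+\eta(f,b^+-b)+|b^+-b|^2+\frac{\eta^2}2|f-\nabla\Psi(\bar a)|^2.
  \end{equation*}
  The function minimized by $b^+$ is quadratic with leading part $(1+\eta)|\zeta|^2$. Hence
  \begin{multline*}
    \eta(f,b^+-b)+\eta\Omega(b^+)+|b^+-b|^2\\
    =\eta(f,\zeta^*-b)+\eta\Omega(\zeta^*)+|b-\zeta^*|^2-(1+\eta)|b^+-\zeta^*|^2.
  \end{multline*}
  By convexity, $\Omega(a^+)\leq\eta\Omega(b^+)+\eta\Omega(v)+(1-2\eta)\Omega(a)$ and
  \begin{equation*}
    \Psi(\bar a)+\eta(\nabla\Psi(\bar a),\zeta^*-b)\leq\eta\Psi(\zeta^*)+\eta\Psi_0(v)+(1-2\eta)\Psi(a).
  \end{equation*}
  We combine these relations with \eqref{eq:var}. With $\Delta=\Phi-\Phi^*$, the result is
  \begin{equation*}
    \mathbb E\big[\Delta(a^+)+(1+\eta)|b^+-\zeta^*|^2\big]\leq(1-2\eta)\Delta(a)+\eta\Delta(v)+|b-\zeta^*|^2.
  \end{equation*}
  We also have $\mathbb E\Delta(v^+)=\eta\Delta(a)+(1-\eta)\Delta(v)$. Therefore the quantity
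  \begin{equation*}
    X=\Delta(a)+\tfrac32\Delta(v)+(1+\eta)|b-\zeta^*|^2
  \end{equation*}
  satisfies $\mathbb EX^+\leq(1-\eta/3)X$.
  Initially $X\leq4|\Phi^*|$, because $|\zeta^*|^2\leq\Delta(0)=|\Phi^*|$ by strong convexity.
  By Markov's inequality, $\zeta=a$ has the required property after $\lceil3\eta^{-1}\log(8/\delta')\rceil$ steps.

  It remains to count the operations.
  We add the ordinary gradients first and apply $M^{-1}$ once per step. This and the vector updates cost $\tO(m)$.
  By \eqref{eq:cost}, the selected blocks have expected total size at most $4\eta\sum_B|B|\lambda_B=\tO(m)$.
  By \eqref{eq:size}, updating $\nabla\Psi(v)$ has expected cost $\tO(\eta N)=\tO(m)$.
  To select the blocks without scanning them, we draw for each block the geometric waiting time until its next selection.
  Thus each of the $\tO(r\log(1/\delta'))$ steps has expected cost $\tO(m)$.
\end{proof}

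\begin{proof}[Proof of Theorem \ref{th:main}]
  We construct the frames, the blocks, the clusters, and $M$ once.
  With probability at least $7/8$, this succeeds within $\tO(mr)$ operations. Assume that it does.

  Let $\hat g\neq0$, and write $\|\hat g\|_*$ for the dual norm of $z\mapsto\langle\hat g,c\rangle$.
  Put $\beta=105J^6$. By Lemma \ref{le:equiv}(i),
  \begin{equation*}
    \Phi^*\leq\min_{z\in Z}\big\{\beta\|z\|^2-2\langle\hat g,c\rangle\big\}=-\|\hat g\|_*^2/\beta.
  \end{equation*}
  Take $\zeta$ from Lemma \ref{le:iteration}, and then $z$ from Lemma \ref{le:equiv}(ii).
  If $\Phi(\zeta)\leq\Phi^*/2$, we obtain
  \begin{equation*}
    2\langle\hat g,c\rangle\geq\frac{\|z\|^2}4+\frac{\|\hat g\|_*^2}{2\beta}\geq\frac{\|z\|\,\|\hat g\|_*}{\sqrt{2\beta}}.
  \end{equation*}
  Hence $z\neq0$, and $z/\|z\|$ is a $29J^3$-direction for $\hat g$. If $\hat g=0$, we use the direction $0$.
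  By Lemma \ref{le:water}, we can thus find a $145J^3$-direction for any $g$, with failure probability $\delta'$ and expected cost $\tO(mr\log(1/\delta'))$.

  Lemma \ref{le:descent} requires $I=\tO(\eps^{-2})$ such directions. We take $\delta'=1/(8I)$ and stop a run that exceeds four times the bound on its expected cost.
  A run then yields \eqref{eq:main} with probability at least $1/2$.
  We make $\lceil\log_2(1/\delta)\rceil$ independent runs and return the admissible function with the smallest energy.
  The last assertion of the theorem was proved after Lemma \ref{le:min}.
\end{proof}

\section{Applications and examples}
In this section $s=0$ and $\kappa=0$, so that \eqref{P} is the interpolation problem of \cite{sb} with $p=2$.

\subsection{Point clouds and categorical data}
The $k$-nearest neighbor hypergraph of $n$ points has $n$ hyperedges of equal size, at most $k+1$.
If it is connected and has unit weights, Theorem \ref{th:main} minimizes $F_H$ up to a factor $1+\eps$ in $\tO(nk\eps^{-2})$ operations.
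No assumption on the dimension, the distribution of the points, or the number of labels is needed.

For $n$ records with $f$ categorical features, every category of every feature defines a hyperedge, and those with fewer than two vertices can be discarded.
If each feature has at most $a$ categories, then $m\leq af$ and $r\leq n$.
For a connected hypergraph with unit weights the cost is $\tO(anf\eps^{-2})$, which is nearly linear in the size $nf$ of the table for bounded $a$ and fixed $\eps$.

\subsection{Comparison with the simplified equation}
Equation \eqref{AE} has no guarantee of this kind, even on uniform hypergraphs.

\begin{proposition}
  For every even $r\geq2$ there is a connected $r$-uniform hypergraph, with unit weights and labels $\pm1$, on which the solution $u$ of \eqref{AE} has energy $F_H(u)$ at least $(r+1)/9$ times the minimum.
\end{proposition}

\begin{proof}
  Let $e_0=\{x_1,\dots,x_r\}$ be the set of unlabeled vertices.
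  For $1\leq i\leq r$, let $e_i$ consist of $x_i$ and $r-1$ new vertices with the label $(-1)^i$.
  With $\mu=\max_{e_0}u+\min_{e_0}u$, equation \eqref{AE} reads $3u(x_i)=(-1)^i+\mu$.
  Hence $\mu=2\mu/3$, so $\mu=0$ and $u(x_i)=(-1)^i/3$.
  All $r+1$ hyperedges then have range $2/3$, and $F_H(u)=4(r+1)/9$.
  The admissible function with the value $(-1)^i$ at $x_i$ has energy $4$.
\end{proof}

\subsection{The dependence on the accuracy}
For graph Laplacians, the cost grows only with $\log(1/\eps)$ \cite{st}.
The next proposition shows that such a bound in Theorem \ref{th:main} would give exact minimum cuts between two nodes in nearly linear time.
To our knowledge, the best general bound for that problem is almost linear \cite{chen}.

\begin{proposition}
  Consider a connected unweighted graph with $\nu$ edges and two distinct nodes $a,b$.
  In linear time one can construct a connected $3$-uniform hypergraph, with $2\nu$ hyperedges of unit weight and four labels, with the following property.
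  If $u$ is admissible and $F_H(u)$ is at most $1+1/(8\nu^2)$ times the minimum, then a level set of $u$ is a minimum cut between $a$ and $b$.
\end{proposition}

\begin{proof}
  Give $a$ and $b$ the labels $1$ and $0$, and add two vertices $x_\pm$ with the labels $\pm2\nu$.
  Replace each edge $ij$ by the hyperedges $\{i,j,x_+\}$ and $\{i,j,x_-\}$.
  Truncating $u$ to $[-2\nu,2\nu]$ does not increase $F_H$ or change the level sets $\{u>t\}$ for $0<t<1$. After truncation,
  \begin{equation*}
    F_H(u)=8\nu^3+4\nu\sum_{ij}|u(i)-u(j)|+\sum_{ij}\big(u(i)^2+u(j)^2\big).
  \end{equation*}
  Let $\gamma\leq\nu$ be the size of a minimum cut.
  Its indicator function has energy at most $8\nu^3+4\nu\gamma+2\nu\leq14\nu^3$.
  The assumption therefore gives $F_H(u)<8\nu^3+4\nu\gamma+4\nu$, and so $\sum_{ij}|u(i)-u(j)|<\gamma+1$.
  By the coarea formula, some set $\{u>t\}$ with $0<t<1$ cuts fewer than $\gamma+1$ edges.
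\end{proof}

\section{Conclusion}
We have shown that the interpolation, Poisson, and resolvent problems for the hypergraph $2$-Laplacian can be solved to relative energy error $\eps$ by a randomized algorithm with $\tO(mr\eps^{-2})$ operations.
On uniform hypergraphs, for fixed $\eps$, this equals the cost of one sweep for the simplified equation up to logarithmic factors.
These factors are large, and the algorithm has not been tested numerically.
We have not proved a bound $\tO(N)$ for hypergraphs with very unequal hyperedge sizes, and we have not treated exponents $p\neq2$.

\end{document}
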